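\documentclass[onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\game}{\mathfrak{G}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{A Short Proof of Generic Equilibrium Uniqueness in Multi-Carrier Cognitive Radio Systems with Differentiable Flat-Rate Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a multi-carrier cognitive radio system, secondary users may pay a flat price for their aggregate interference and a user-specific price for their own transmit powers, all prices being convex, Lipschitz and non-decreasing.
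A theorem of D'Oro, Mertikopoulos, Moustakas and Palazzo states that the resulting game has exactly one Nash equilibrium for almost all static channel gains, provided that the user-specific prices are strictly increasing or the flat price is sufficiently gentle or steep.
Their proof takes second derivatives of every price, excludes cycles in a graph, and ends with a general position argument.
We give a short proof in which only the flat price must be differentiable.
It rests on one observation: a user's equilibrium power on a subcarrier, divided by that subcarrier's marginal value (when positive), is non-decreasing in the corresponding channel gain.
We also recover the fact that the Nash set is convex and of dimension at most $S(K-1)$ for $K$ users and $S$ subcarriers.
The original statement needs two corrections, as we show by example.
If the flat price has a kink, uniqueness can fail for Nash equilibria, though our proof still gives it for maximizers of the game's potential.
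Also, the Nash set need not be a polytope, though it is one if the flat price is differentiable and the user-specific prices are, for instance, piecewise linear or separable.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Cognitive radio lets unlicensed, secondary users (SUs) transmit in licensed bands, and pricing gives the operator a decentralized way to limit the interference that they create.
For prices to serve this purpose, the operator must be able to predict how the SUs will respond, so it matters whether their power allocation game has a single Nash equilibrium.
When the SUs share a receiver, the game has a concave potential in the sense of \cite{MS96}.
However, the throughput term of this potential sees only the total received power on each subcarrier, so strict concavity is generally unavailable.

For parallel multiple access channels without pricing, the authors of \cite{MBML11,MBML12} observed that spectral radius conditions such as those of \cite{SPB08} typically fail, and they proved that the equilibrium is nonetheless unique for almost all channel gains.
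They attach a graph to each equilibrium, show that it is almost surely a forest, and conclude by counting dimensions;
a related acyclicity property appears in the generic uniqueness theorem of \cite{Mil00} for crowding games.
The authors of \cite{DMMP15} then added convex flat-rate and user-specific prices, and their main equilibrium result \cite[Theorem~1]{DMMP15} asserts generic uniqueness under either of two conditions, recalled below as (C1) and (C2).
Its proof, the only one that we know, starts from the Hessian of the potential.
It treats (C1) by moving power between two users, and (C2) by the Karush--Kuhn--Tucker conditions, the graph method of \cite{MBML11}, and an intersection of subspaces in general position.

Outside wireless communications, generic uniqueness is usually obtained by varying a parameter.
It is classical that almost every linear perturbation of a convex function has at most one minimizer (see e.g.\ \cite[Corollary~3.5]{DL10}), and the author of \cite{Cox18} handles smooth nonlinear parameter dependence by comparing the slopes of local value functions.
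Here the gains enter nonlinearly, so the classical statement does not apply as it stands, but the problem has enough structure to make a general theorem unnecessary.

In this paper, we derive the uniqueness theorem of \cite{DMMP15} from a single first-order inequality.
One substitution in it shows that equilibria maximize the potential.
A second shows that the marginal value $r_{s}$ of any subcarrier in use is positive; this is the only place where (C1) or (C2) is needed.
A third shows that the ratio $p_{ks}/r_{s}$, where $p_{ks}$ is the power of user $k$ on subcarrier $s$, is non-decreasing in the gain $g_{ks}$.
Two equilibria with different $p_{ks}$ thus mark a jump of a monotone quantity, and such jumps are countable.
The device of adding two optimality inequalities is borrowed from the law of supply in microeconomics \cite[Section~5.C]{MWG95}, and the counting of jumps is classical.
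What we have not seen elsewhere is the monotonicity of $p_{ks}/r_{s}$ and its use for this problem.

We recall the model in Section~\ref{sec:model} and state the theorem in Section~\ref{sec:equilibrium}.
Of the smoothness used in the original proof, we keep only the differentiability of the flat price.
The statement printed in \cite{DMMP15} does not list this hypothesis, and it calls the Nash set a polytope for all prices.
Section~\ref{sec:general} shows that it is false on both points if read literally, and proves a corrected version of each.
The results of \cite{DMMP15} on learning and on fast fading are outside our scope.

\section{System Model}
\label{sec:model}

We follow \cite{DMMP15}.
There are $K$ users and $S$ subcarriers.
User $k$ has a power budget $P_{k}>0$ and picks a vector in
\begin{equation}
\X_{k}=\Big\{\bp_{k}\in\R_{+}^{S}:\sum\nolimits_{s}p_{ks}\leq P_{k}\Big\},
\end{equation}
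so power profiles $\bp$ range over $\X=\prod_{k}\X_{k}$.
Given channel gains $g=(g_{ks})\in(0,\infty)^{KS}$,%
\footnote{Gain vectors with a zero entry form a null set, so they do not affect uniqueness for almost all gains. The dimension bound below holds, with the same proof, as long as each subcarrier has at least one nonzero gain.}
the aggregate interference is the vector $\bw_{g}(\bp)\in\R_{+}^{S}$ with entries $w_{s}=\sum_{k}g_{ks}p_{ks}$.
With noise powers $\sigma_{s}^{2}>0$, the utility of user $k$ is
\begin{equation}
u_{k}(\bp)
=\sum_{s}\log\bigg(1+\frac{g_{ks}p_{ks}}{\sigma_{s}^{2}+\sum_{\ell\neq k}g_{\ell s}p_{\ell s}}\bigg)
-\pi_{0}(\bw_{g}(\bp))-\pi_{k}(\bp_{k}).
\end{equation}
The \emph{flat price} $\pi_{0}\colon\R_{+}^{S}\to\R_{+}$ and the \emph{user-specific prices} $\pi_{k}\colon\X_{k}\to\R_{+}$ are fixed functions which do not change with $g$.
Throughout, all prices are assumed to be:
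\begin{itemize}
\item[(A1)] non-decreasing in every variable;
\item[(A2)] convex and Lipschitz continuous.
\end{itemize}
We denote this game by $\game(g)$.
A profile is a \emph{Nash equilibrium} if no user can gain by changing only their own power vector, and the \emph{Nash set} is the set of all such profiles.

\section{Equilibrium Analysis}
\label{sec:equilibrium}

\subsection{Supporting vectors and monotonicity}

Set
\begin{equation}
F(\bw)=\sum\nolimits_{s}\log(\sigma_{s}^{2}+w_{s})-\pi_{0}(\bw),
\qquad
\Pi(\bp)=\sum\nolimits_{k}\pi_{k}(\bp_{k}),
\qquad
V_{g}(\bp)=F(\bw_{g}(\bp))-\Pi(\bp).
\end{equation}
Then $F$ is strictly concave, $\Pi$ is convex, and $V_{g}$ is the potential used in \cite{DMMP15}.
Since $u_{k}-V_{g}$ does not involve $\bp_{k}$, a profile is a Nash equilibrium exactly when no single user can increase $V_{g}$.
In particular, the set $\M(g)$ of maximizers of $V_{g}$ over $\X$ consists of equilibria.

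We will say that a vector $\br\in\R^{S}$ \emph{supports} the profile $\bp\in\X$ \emph{at} $g$ if
\begin{equation}
\label{eq:S}
\tag{S}
F(\bv)-\Pi(\bx)\leq V_{g}(\bp)+\ip{\br}{\bv-\bw_{g}(\bx)}
\quad\text{for all $\bv\in\R_{+}^{S}$ and all $\bx\in\X$.}
\end{equation}
In words, $\br$ is a Lagrange multiplier for the constraint $\bv=\bw_{g}(\bx)$, so $r_{s}$ is the marginal value of received power on subcarrier $s$.
Our first statement is a form of the well-known fact that equilibria maximize a smooth concave potential \cite{Ney97}:

\begin{proposition}
\label{prop:support}
If $\pi_{0}$ is differentiable, every Nash equilibrium $\bp$ of $\game(g)$ is supported by $\br=\nabla F(\bw_{g}(\bp))$, and the Nash set equals $\M(g)$.
\end{proposition}

The key step is to compare two games that differ in one gain:

\begin{proposition}
\label{prop:monotone}
Let $g'$ be obtained from $g$ by increasing the single entry $g_{ks}$.
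If $\br$ supports $\bp$ at $g$ and $\br'$ supports $\bp'$ at $g'$, then $r_{s}'\,p_{ks}\leq r_{s}\,p_{ks}'$.
\end{proposition}

\begin{IEEEproof}
Both propositions are proved in Appendix~A.
\end{IEEEproof}

\subsection{Structure and uniqueness of equilibria}

The two alternative hypotheses of \cite{DMMP15} are:
\begin{itemize}
\item[(C1)] every user-specific price $\pi_{k}$ is strictly increasing in every variable;
\item[(C2)] for every subcarrier $s$ and every attainable $\bw\in\bw_{g}(\X)$, the flat price satisfies
\[
\frac{\partial\pi_{0}}{\partial w_{s}}(\bw)<\frac{1}{\sigma_{s}^{2}+\sum_{k}g_{ks}P_{k}}
\qquad\text{or}\qquad
\frac{\partial\pi_{0}}{\partial w_{s}}(\bw)>\frac{1}{\sigma_{s}^{2}}.
\]
\end{itemize}
With these at hand, the theorem reads as follows:

\begin{theorem}[{cf.\ \cite[Theorem~1]{DMMP15}}]
\label{thm:main}
Let the prices satisfy \textup{(A1)} and \textup{(A2)}, and let $\pi_{0}$ be differentiable.
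\begin{itemize}
\item[\textup{(a)}]
For every $g$, the Nash set of $\game(g)$ is nonempty, compact, convex, and of dimension at most $S(K-1)$.
It is a polytope if every $\pi_{k}$ is piecewise linear, i.e., a maximum of finitely many affine functions.
\item[\textup{(b)}]
There is a Lebesgue null set $B\subseteq(0,\infty)^{KS}$ such that $\game(g)$ has exactly one Nash equilibrium whenever $g\notin B$ and \textup{(C1)} or \textup{(C2)} holds.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
The proof is given in Appendix~A.
\end{IEEEproof}

\begin{remark}
The set $B$ is a union of $KS$ Borel sets $B_{ks}$, and $B_{ks}$ has only countably many points on each line parallel to the $g_{ks}$-axis.
Hence $B$ has probability zero not only when $g$ has a density, but also when the gains are independent with arbitrary atomless laws.
\end{remark}

\begin{remark}
Zero prices satisfy (C2), so Theorem~\ref{thm:main} includes the unpriced game of \cite[Theorem~7]{MBML11} with equal bandwidths.
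\end{remark}

\section{Kinked Prices and the Shape of the Nash Set}
\label{sec:general}

Theorem~\ref{thm:main} departs from the wording of \cite{DMMP15} in two places.
In this section, we show that neither change can be dropped, and we examine what holds beyond them.
None of this is needed for the proof of Theorem~\ref{thm:main}.

\subsection{Non-differentiable flat prices}

Write $[t]_{+}=\max\{t,0\}$.
The flat price below is an instance of the violation pricing model of \cite{DMMP15}.

\begin{example}
\label{ex:kink}
Take $K=2$, $S=1$, $\sigma_{1}=P_{1}=P_{2}=1$, $\pi_{0}(w)=\frac14[w-1]_{+}$ and $\pi_{k}(p_{k})=p_{k}/2$, so that (A1), (A2) and (C1) hold.
Let $g_{1},g_{2}\in(1,3/2)$.
Every $\bp\in\R_{+}^{2}$ with $g_{1}p_{1}+g_{2}p_{2}=1$ is feasible.
At such a profile, the concave function $p_{k}\mapsto u_{k}$ has right derivative $g_{k}/4-1/2<0$ and, if $p_{k}>0$, left derivative $g_{k}/2-1/2>0$.
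Thus the game has a whole segment of Nash equilibria for an open set of gains.
\end{example}

The cause is that, at a kink, an equilibrium need not maximize the potential.
For the equilibria that do, which are the ones analyzed in \cite{DMMP15}, no smoothness is required.
In the next statement, (C2) means that at each attainable $\bw$ with $w_{s}>0$, the left and right partial derivatives of $\pi_{0}$ in $w_{s}$ satisfy the same one of the two inequalities.

\begin{theorem}
\label{thm:kink}
For all prices satisfying \textup{(A1)} and \textup{(A2)}, every maximizer of $V_{g}$ has a supporting vector, and both parts of Theorem~\ref{thm:main} hold with maximizers of $V_{g}$ in place of Nash equilibria.
\end{theorem}

\begin{IEEEproof}
The proof is given in Appendix~B.
\end{IEEEproof}

\subsection{When the Nash set is a polytope}

Even with twice continuously differentiable prices, the Nash set may be curved:

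\begin{example}
\label{ex:lens}
Take $K=S=2$, $\sigma_{s}=1$, $P_{k}=2$, $g_{ks}=1$, $\pi_{0}(\bw)=(w_{1}+w_{2})/2$ and $\pi_{k}(\bp_{k})=[\|\bp_{k}\|^{2}-1]_{+}^{3}$, with the Euclidean norm.
These prices satisfy (A1) and (A2).
The function $F$ is maximized only at $(1,1)$, so $V_{g}\leq F(1,1)$, with equality exactly when
\[
\bw_{g}(\bp)=(1,1),\qquad\|\bp_{1}\|\leq1,\qquad\|\bp_{2}\|\leq1.
\]
By Proposition~\ref{prop:support}, the Nash set is therefore an affine copy of the intersection of the unit discs centered at $(0,0)$ and $(1,1)$, which is not a polytope.
At $\bp_{1}=(1,1)/\sqrt{2}$, all inequality constraints other than $\|\bp_{1}\|\leq1$ are strict, so a curved boundary arc persists for all nearby gains.
\end{example}

That said, the polytope property does hold for the usual kinds of user-specific prices:

\begin{proposition}
\label{prop:polytope}
Assume \textup{(A1)} and \textup{(A2)}.
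Suppose that each $\pi_{k}$ is piecewise linear, or strictly convex, or real-analytic on a neighborhood of $\X_{k}$, or separable, i.e., a sum of convex functions of the individual powers $p_{ks}$.
Then $\M(g)$ is a polytope for every $g$, and hence so is the Nash set if $\pi_{0}$ is differentiable.
\end{proposition}

\begin{IEEEproof}
The proof is given in Appendix~C.
\end{IEEEproof}

\section{Conclusions}

Under (C1) or (C2), generic uniqueness in the priced multi-carrier game comes down to the monotonicity of $p_{ks}/r_{s}$ in $g_{ks}$.
The argument needs no information on which users occupy which subcarriers, and it treats the two conditions together.
It covers all Nash equilibria when the flat price is differentiable, and the maximizers of the potential in general.
A natural remaining question is to describe the additional equilibria that kinked flat prices create, as in Example~\ref{ex:kink}.

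\appendix[Technical Proofs]

\subsection{Equilibrium analysis}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:support}]
Let $\bp$ be an equilibrium, put $\bw=\bw_{g}(\bp)$ and $\br=\nabla F(\bw)$, and fix $\bx\in\X$.
Suppose that user $k$ alone moves to $\bp_{k}+\varepsilon(\bx_{k}-\bp_{k})$, where $0<\varepsilon\leq1$.
Then $F$ changes by $\varepsilon\sum_{s}r_{s}g_{ks}(x_{ks}-p_{ks})+o(\varepsilon)$, while the change in $\Pi$ is at most $\varepsilon[\pi_{k}(\bx_{k})-\pi_{k}(\bp_{k})]$ by convexity.
The move cannot increase $V_{g}$, so dividing by $\varepsilon$, letting $\varepsilon\to0$ and summing over $k$ gives
\[
\ip{\br}{\bw_{g}(\bx)-\bw}\leq\Pi(\bx)-\Pi(\bp).
\]
Adding the concavity inequality $F(\bv)\leq F(\bw)+\ip{\br}{\bv-\bw}$ yields \eqref{eq:S}.
With $\bv=\bw_{g}(\bx)$, \eqref{eq:S} becomes $V_{g}(\bx)\leq V_{g}(\bp)$, so $\bp\in\M(g)$.
We have already noted that every point of $\M(g)$ is an equilibrium.
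\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:monotone}]
Let $t=g_{ks}'-g_{ks}>0$.
Use \eqref{eq:S} at $g$ with $(\bv,\bx)=(\bw_{g'}(\bp'),\bp')$, and at $g'$ with $(\bv,\bx)=(\bw_{g}(\bp),\bp)$:
\[
V_{g'}(\bp')\leq V_{g}(\bp)+t\,r_{s}\,p_{ks}',
\qquad
V_{g}(\bp)\leq V_{g'}(\bp')-t\,r_{s}'\,p_{ks}.
\]
Now add these inequalities and divide by $t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
(a)
The Nash set is $\M(g)$, which is nonempty, compact and convex because $V_{g}$ is continuous and concave.
All its points have the same interference vector $\bw^{\ast}$; otherwise, by strict concavity of $F$, the midpoint of two maximizers would have a larger potential.
The $S$ equations $\bw_{g}(\bp)=\bw^{\ast}$ are nontrivial and involve disjoint sets of variables, so $\dim\M(g)\leq KS-S$.
Moreover,
\[
\M(g)=\{\bp\in\X:\bw_{g}(\bp)=\bw^{\ast},\ \Pi(\bp)\leq F(\bw^{\ast})-\max V_{g}\},
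\]
which is a polytope when $\Pi$ is piecewise linear.

(b)
Let $B_{ks}$ be the set of gains $g$ at which some vector $\br$ with $r_{s}>0$ supports two profiles $\bp,\bq$ with $q_{ks}<p_{ks}$, and let $B=\bigcup_{k,s}B_{ks}$.

\emph{Two equilibria force $g\in B$.}
Suppose that (C1) or (C2) holds and that $\bp,\bq\in\M(g)$ are distinct, say $q_{ks}<p_{ks}$.
The vector $\br=\nabla F(\bw^{\ast})$ supports both.
In \eqref{eq:S}, take $\bv=\bw^{\ast}$ and let $\bx$ be $\bp$ with the positive entry $p_{ks}$ replaced by $0$.
By (A1), we get
\begin{equation}
\label{eq:sign}
r_{s}\,g_{ks}\,p_{ks}\geq\Pi(\bp)-\Pi(\bx)\geq0.
\end{equation}
Under (C1), the last inequality is strict.
Under (C2), the number $r_{s}=(\sigma_{s}^{2}+w_{s}^{\ast})^{-1}-\frac{\partial\pi_{0}}{\partial w_{s}}(\bw^{\ast})$ is nonzero, because $0\leq w_{s}^{\ast}\leq\sum_{\ell}g_{\ell s}P_{\ell}$.
In either case $r_{s}>0$, so $g\in B_{ks}$.

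\emph{Each $B_{ks}$ is null.}
For each $g\in B_{ks}$, choose $\bp,\bq,\br$ as in the definition and form the nonempty open interval
\[
J(g)=\big(q_{ks}/r_{s},\ p_{ks}/r_{s}\big).
\]
If $g,g'\in B_{ks}$ differ only in that $g_{ks}<g_{ks}'$, then Proposition~\ref{prop:monotone} gives $p_{ks}/r_{s}\leq q_{ks}'/r_{s}'$, so $J(g)$ and $J(g')$ are disjoint.
Each interval contains a rational number, so $B_{ks}$ meets every line parallel to the $g_{ks}$-axis in a countable set.
By Fubini's theorem, it only remains to check that $B_{ks}$ is measurable.
Since \eqref{eq:S} is a closed condition, the tuples $(g,\bp,\bq,\br)$ such that $\br$ supports $\bp$ and $\bq$ at $g$ and
\[
g\in[1/n,n]^{KS},\qquad\|\br\|\leq n,\qquad r_{s}\geq1/n,\qquad p_{ks}-q_{ks}\geq1/n
\]
form a compact set for each integer $n\geq1$.
The projections of these sets onto $g$ are compact, and their union is $B_{ks}$.
\end{IEEEproof}

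\subsection{The non-differentiable case}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:kink}]
Extend $\pi_{0}$ to $\R^{S}$ by $\pi_{0}(\bv)=\pi_{0}([v_{1}]_{+},\dotsc,[v_{S}]_{+})$, which is convex by (A1) and (A2).
This extends $F$ to a concave function on $\R^{S}$, with the value $-\infty$ if some $v_{s}\leq-\sigma_{s}^{2}$.
The function
\[
\psi(\bz)=\sup_{\bx\in\X}\big[F(\bw_{g}(\bx)+\bz)-\Pi(\bx)\big]
\]
is concave, since the bracket is jointly concave in $(\bx,\bz)$.
It never equals $+\infty$, and it is finite near $0$.
A concave function $\R^{S}\to[-\infty,\infty)$ that is finite near a point has a supergradient there \cite[Theorem~23.4]{Roc70}, so there is an $\br$ with $\psi(\bz)\leq\psi(0)+\ip{\br}{\bz}$ for all $\bz$.
Since $\psi(0)=\max V_{g}$, taking $\bz=\bv-\bw_{g}(\bx)$ shows that $\br$ supports every point of $\M(g)$.

Now repeat the proof of Theorem~\ref{thm:main} for $\M(g)$, with this $\br$ in place of $\nabla F(\bw^{\ast})$.
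The only remaining use of differentiability is the claim after \eqref{eq:sign} that $r_{s}\neq0$ under (C2).
At that point $p_{ks}>0$, so $w_{s}^{\ast}>0$.
Taking $\bx=\bp$ in \eqref{eq:S} and varying only the $s$-th coordinate of $\bv$ around $\bw^{\ast}$ shows that $r_{s}$ lies between the right and left partial derivatives of $F$ at $\bw^{\ast}$.
By (C2), these are both positive or both negative, so $r_{s}\neq0$.
\end{IEEEproof}

\subsection{The polytope property}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:polytope}]
Fix $\bp\in\M(g)$ and, by Theorem~\ref{thm:kink}, a supporting vector $\br$.
Put $f_{k}(\bx_{k})=\sum_{s}r_{s}g_{ks}x_{ks}-\pi_{k}(\bx_{k})$, and let $D_{k}$ be the compact convex set of maximizers of $f_{k}$ over $\X_{k}$.
With $\bv=\bw^{\ast}$, \eqref{eq:S} says that $\bp$ maximizes $\sum_{k}f_{k}$ over $\X$.
On the slice $\{\bx\in\X:\bw_{g}(\bx)=\bw^{\ast}\}$, which contains $\M(g)$, the functions $\sum_{k}f_{k}$ and $V_{g}$ differ by a constant.
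Hence $\M(g)$ is the intersection of this slice with $\prod_{k}D_{k}$, and it suffices to show that each $D_{k}$ is a polytope.

This is clear if $\pi_{k}$ is piecewise linear, and $D_{k}$ is a single point if $\pi_{k}$ is strictly convex.
If $\pi_{k}$ is real-analytic, join a relative interior point of $D_{k}$ to any other point of $\X_{k}$ in the affine hull of $D_{k}$.
Then $f_{k}$ is constant on an initial part of this segment, and so on all of it.
Thus $D_{k}$ is the intersection of $\X_{k}$ with an affine subspace.
Finally, if $\pi_{k}$ is separable, then $f_{k}(\bx_{k})=\sum_{s}f_{ks}(x_{ks})$ is a sum of concave terms which is constant on $D_{k}$, so each term is affine on $D_{k}$.
Consequently, $f_{ks}$ is affine on the interval $I_{s}=\{x_{ks}:\bx_{k}\in D_{k}\}$.
Then $D_{k}$ is the set of maximizers of an affine function over the polytope $\X_{k}\cap\prod_{s}I_{s}$, so it is a polytope.
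\end{IEEEproof}

\begin{thebibliography}{11}

\bibitem{MS96}
D.~Monderer and L.~S. Shapley, ``Potential games,'' \emph{Games and Economic Behavior}, vol.~14, pp.~124--143, 1996.

\bibitem{MBML11}
P.~Mertikopoulos, E.~V. Belmega, A.~L. Moustakas, and S.~Lasaulce, ``Dynamic power allocation games in parallel multiple access channels,'' in \emph{Proc.\ ValueTools}, 2011. arXiv:1011.5610.

\bibitem{MBML12}
P.~Mertikopoulos, E.~V. Belmega, A.~L. Moustakas, and S.~Lasaulce, ``Distributed learning policies for power allocation in multiple access channels,'' \emph{IEEE J.\ Sel.\ Areas Commun.}, vol.~30, no.~1, 2012. arXiv:1103.3541.

\bibitem{SPB08}
G.~Scutari, D.~P. Palomar, and S.~Barbarossa, ``Optimal linear precoding strategies for wideband non-cooperative systems based on game theory, Part~I: Nash equilibria,'' arXiv:0707.0568, 2007.

\bibitem{Mil00}
I.~Milchtaich, ``Generic uniqueness of equilibrium in large crowding games,'' \emph{Mathematics of Operations Research}, vol.~25, no.~3, pp.~349--364, 2000.

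\bibitem{DMMP15}
S.~D'Oro, P.~Mertikopoulos, A.~L. Moustakas, and S.~Palazzo, ``Cost-efficient throughput maximization in multi-carrier cognitive radio systems,'' arXiv:1502.00588, 2015.

\bibitem{DL10}
D.~Drusvyatskiy and A.~S. Lewis, ``Generic nondegeneracy in convex optimization,'' arXiv:1005.1082, 2010.

\bibitem{Cox18}
G.~Cox, ``Almost sure uniqueness of a global minimum without convexity,'' arXiv:1803.02415, 2018.

\bibitem{MWG95}
A.~Mas-Colell, M.~D. Whinston, and J.~R. Green, \emph{Microeconomic Theory}. Oxford University Press, 1995.

\bibitem{Ney97}
A.~Neyman, ``Correlated equilibrium and potential games,'' \emph{International Journal of Game Theory}, vol.~26, pp.~223--227, 1997.

\bibitem{Roc70}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}

\end{document}
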